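\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\val}{\operatorname{val}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{neg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Resp}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{A folk theorem for strategies stabilized by mutual reinforcement learning with Boltzmann exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study repeated finite games in which the players take turns solving the Bellman optimality equation against each other, and act by the Boltzmann rule at a fixed temperature.
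We call a profile of stochastic finite-memory strategies learnable if, for long enough memory and patient enough players, locally attracting equilibria of this process reproduce its action probabilities arbitrarily well in all but an arbitrarily small fraction of rounds.
For every game in which some feasible payoff vector strictly exceeds the minmax payoffs, and for every positive temperature, we determine the learnable profiles exactly.
Under some stationary distribution of the profile, each player's mean payoff, plus the temperature times the mean difference between the Shannon entropy and the min-entropy of that player's action, must lie between that player's minmax and maximum payoffs.
In the prisoners' dilemma game, nearly full cooperation is therefore stable at every temperature for patient players with long memory.
For two players, we also prove that any history-dependent equilibrium requires memory at least logarithmic in the temperature.
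\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
In the prisoners' dilemma, defection is the better reply to either action of the opponent, yet both players prefer mutual cooperation to mutual defection \cite{RapCha}.
Repetition can resolve this conflict.
By the folk theorem, patient players can obtain any feasible and strictly individually rational payoffs in a subgame perfect equilibrium \cite{FudMas}, and versions of this theorem hold for players with finite memory \cite{MaiOls,BCS}.

Whether adaptive agents can maintain such outcomes is a separate question.
It has long been studied for reinforcement learning \cite{SutBar,SanCri}, and it has become a practical concern since pricing algorithms were observed to collude in simulations \cite{CCDP}.
Usui and Ueda \cite{UsuUed} let two players learn their optimal strategies in turn, and found the symmetric deterministic memory-one equilibria of this process.
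Memory-one learning has since been analyzed in detail, also with exploration \cite{MeyJan,MeySch,Geng,MMAY}.
Ueda \cite{Ued} obtained a necessary condition and three examples for memory two, and proved that equilibria persist when memory is lengthened.
That paper asks for extensions to asymmetric equilibria and to mixed strategies, and ultimately for a description of the equilibria over all lengths of memory.

Mixed strategies are the difficult part of this program.
They include generous Tit-for-Tat \cite{NowSig} and the zero-determinant strategies \cite{PreDys}, but randomization rests on a balance of incentives that learning tends to upset.
Completely mixed equilibria of static asymmetric games are typically unstable under learning with small noise \cite{HofHop}.
In repeated games, belief-free equilibria are vulnerable to evolution \cite{Hel}, and the memory-one ones generically do not survive payoff noise as memory-one equilibria \cite{BMM08}.
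The closest positive result that we know is the folk theorem for learning dynamics of Askenazi-Golan et al.\ \cite{AMPP}.
It concerns payoffs, and it is built on the essentially strict pure equilibria of Ref.~\cite{BCS}.

Here we ask which \emph{strategies} mutual reinforcement learning can stabilize when the players explore by the Boltzmann rule at a fixed temperature $\tau>0$.
We give a necessary and sufficient condition (Theorem \ref{th:main}).
Suppose that some feasible payoff vector strictly exceeds the minmax payoffs.
Then a finite-memory profile can be approximated by attracting equilibria of patient players with long memory if and only if it has a stationary distribution under which, for every player,
\[
 \text{minmax payoff}\ \le\ \E\left[\text{payoff}+\tau\,(H-H_\infty)\right]\ \le\ \text{maximum payoff},
\]
where $H$ and $H_\infty$ are the Shannon entropy and the min-entropy of the player's mixed action.
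The numbers of players and actions are arbitrary, the temperature need not be small, the minmax is taken in mixed actions, and no dimension condition is imposed.
The profile need not be symmetric, deterministic, or an equilibrium of any kind.

Three restrictions should be kept in mind.
The approximation holds in most rounds, and not after every history.
The attraction is local.
Finally, as in Refs.~\cite{UsuUed,Ued}, a player solves the Bellman optimality equation before each change of strategy.

Our construction uses several known ideas: promised values \cite{APS}, incentives provided along hyperplanes \cite{FLM}, Blackwell's steering argument \cite{Bla}, compensation of randomizing punishers \cite{FudMas}, and signaling phases for finite memory \cite{MaiOls,BCS}.
Two further ingredients are developed here.
First, exploration itself can be used to pay transfers with an error that is superexponentially small in the time spent.
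Second, these transfers can be arranged in a finite-memory strategy in such a way that the randomizing decisions have almost no feedback on themselves.

Section \ref{sec:model} defines the learning process.
Section \ref{sec:structure} states the main theorem and proves that its condition is necessary.
Sufficiency is proved in Sections \ref{sec:protocol}--\ref{sec:longer}, which construct a finite block of play, embed it in a finite-memory equilibrium, and establish stability.
Section \ref{sec:example} gives examples in the prisoners' dilemma game.
Section \ref{sec:short} shows that two players need long memory at high temperature, and Section \ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}
There are $N\ge2$ players.
Player $a$ has a finite set $A_a$ of at least two actions, and $\Omega:=\prod_aA_a$ is the set of action profiles, which are perfectly observed.
The payoffs $r=(r_a):\Omega\to\mathbb{R}^N$ are extended multilinearly to profiles $\alpha=(\alpha_a)$ of independent mixed actions.
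The minmax and maximum payoffs are
\[
 \underline r_a:=\min_{\alpha_{-a}}\max_{i\in A_a}r_a(i,\alpha_{-a}),\qquad \overline r_a:=\max_{\sigma\in\Omega}r_a(\sigma).
\]
Inequalities between vectors are meant in every coordinate, $\bm e_a$ is the $a$-th unit vector, and $\spn f:=\max f-\min f$.
We fix two profiles $\bm c,\bm d\in\Omega$ with $c_a\ne d_a$ for all $a$.

A memory-$n$ strategy $T_a$ assigns a mixed action $T_a(h)$ to each history $h\in\Omega^n$, and $T=(T_a)$ den`otes a profile of strategies.
We write $h\sigma$ for the history obtained by appending $\sigma$ and deleting the oldest round.
For a given player $a$, let $\E^T_{h,i}$ be the expectation over $\sigma$ when $\sigma_a=i$ and the others use $T(h)$.
With discount factor $0\le\gamma<1$, the Bellman optimality equation of player $a$ is
\begin{equation}
 Q_a(h,i)=\E^T_{h,i}\left[r_a(\sigma)+\gamma V_a(h\sigma)\right],\qquad V_a(h)=\max_iQ_a(h,i).
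 \label{eq:bellman}
\end{equation}
Its solution is unique, is Lipschitz continuous in $T$, and is what Q-learning computes against fixed opponents \cite{SutBar}.
After learning it, the player adopts the Boltzmann strategy
\begin{equation}
 \Resp_a(T)(i|h):=\frac{\exp(Q_a(h,i)/\tau)}{\sum_j\exp(Q_a(h,j)/\tau)}.
 \label{eq:response}
\end{equation}
The temperature $\tau>0$ is fixed throughout.
We will use the fact that, when action values change with velocity $\xi$, the Boltzmann probabilities $p$ change with velocity
\begin{equation}
 \dot p_i=\tau^{-1}\sum_jp_ip_j(\xi_i-\xi_j).
 \label{eq:velocity}
\end{equation}

\begin{definition}
\label{def:eq}
A profile $T^*$ is a \emph{(mutual reinforcement learning) equilibrium} iff $\Resp(T^*)=T^*$.
It is \emph{attracting} iff there are norms $\|\cdot\|_a$ on differences of strategies and a constant $\kappa<1$ such that
\[
 \|\Resp_a(T)-T^*_a\|_a\le\kappa\max_b\|T_b-T^*_b\|_b
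\]
for all $a$ and all memory-$n$ profiles $T$ near $T^*$.
\end{definition}

Suppose that the players start near an attracting equilibrium and learn in turn.
Then $\max_b\|T_b-T^*_b\|_b$ never increases, and it shrinks by the factor $\kappa$ once everybody has learned.
Thus learning converges to $T^*$, in whatever order the players move, provided that each moves infinitely often.
The same argument covers simultaneous updates and damped updates $T_a\mapsto(1-s)T_a+s\Resp_a(T)$ with a fixed $s\in(0,1]$.

\section{Structure of learnable strategies}
\label{sec:structure}
An equilibrium $T$ is completely mixed, so it has a unique stationary distribution $\mu_T$ on $\Omega^n$.
For a memory-$m$ profile $\pi$ with $m\le n$, regarded as a function on $\Omega^n$, put
\[
 \dist(T,\pi):=\sum_h\mu_T(h)\max_a\|T_a(h)-\pi_a(h)\|_1 .
\]
This compares action probabilities conditional on the history.
In particular, deterministic play that only imitates the frequencies of a stochastic profile is far from that profile.

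\begin{definition}
\label{def:learnable}
A memory-$m$ profile $\pi$ is \emph{learnable} iff for every $\eta>0$ there are $n_0\ge m$ and $\gamma_0<1$ such that, for all $n\ge n_0$ and $\gamma\in[\gamma_0,1)$, some attracting memory-$n$ equilibrium $T$ satisfies $\dist(T,\pi)<\eta$.
\end{definition}

For a mixed action $p$ and a mixed profile $\alpha$, define
\[
 \rho(p):=\sum_{i:\,p_i>0}p_i\log\frac{\max_jp_j}{p_i},\qquad u_a(\alpha):=r_a(\alpha)+\tau\rho(\alpha_a).
\]
The function $\rho$ is the Shannon entropy minus the min-entropy.
It is continuous and nonnegative, and it vanishes on pure actions.

Let $U\subset\mathbb{R}^N$ be the convex hull of all vectors $u(\alpha)$.
It has nonempty interior.
Indeed, let $\lambda\in\mathbb{R}^N$ have $\lambda_a\ne0$, and let player $a$ mix between two actions while the others play pure actions.
Then $\lambda\cdot u$ is not an affine function of the mixing probability, so it is not constant.

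\begin{assumption}
\label{ass:slater}
Some $w\in U$ satisfies $\underline r<w<\overline r$.
\end{assumption}

This holds at every temperature if some feasible payoff vector strictly exceeds $\underline r$.
In that case no $r_a$ is constant, and it suffices to mix that vector with a small amount of the uniform distribution on $\Omega$.

\begin{theorem}
\label{th:main}
Let $\tau>0$, and suppose that Assumption \ref{ass:slater} holds.
A memory-$m$ profile $\pi$ is learnable if and only if it has a stationary distribution $\mu$ on $\Omega^m$ such that
\begin{equation}
 \underline r_a\le\sum_h\mu(h)\,u_a(\pi(h))\le\overline r_a\qquad\text{for all }a.
 \label{eq:criterion}
\end{equation}
\end{theorem}

Necessity holds in a stronger form, which involves neither stability nor patience.

\begin{proposition}
\label{prop:necessary}
If $\dist(T^k,\pi)\to0$ for a sequence of equilibria $T^k$ with arbitrary memory lengths and discount factors, then some stationary distribution of $\pi$ satisfies (\ref{eq:criterion}).
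\end{proposition}

\begin{proof}
In an equilibrium $T$, Eq.~(\ref{eq:response}) gives
\[
 V_a(h)-\sum_iT_a(i|h)Q_a(h,i)=\tau\rho(T_a(h)).
\]
Inserting Eq.~(\ref{eq:bellman}) and averaging over $\mu_T$, we obtain
\[
 (1-\gamma)\sum_h\mu_T(h)V_a(h)=\sum_h\mu_T(h)u_a(T(h)).
\]
Equation (\ref{eq:bellman}) also implies $\underline r_a\le(1-\gamma)V_a(h)\le\overline r_a$.
Along a subsequence, the marginals of $\mu_{T^k}$ on the last $m$ rounds converge to some $\mu$.
Since $\dist(T^k,\pi)\to0$, the limit $\mu$ is stationary for $\pi$, and uniform continuity of $u$ yields (\ref{eq:criterion}).
\end{proof}

\section{Finite protocols}
\label{sec:protocol}
In this section, we consider finitely many undiscounted rounds, in which we may forbid actions at will.
The prohibitions will be enforced in Section \ref{sec:equilibrium}.

\subsection{Tame games and protocols}
Let $B=\prod_aB_a$ with $\emptyset\ne B_a\subset A_a$, and let $G:B\to\mathbb{R}^N$ be a game.
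A \emph{logit equilibrium} of $G$ \cite{McKPal} is a mixed profile with $\alpha_a(i)\propto\exp(G_a(i,\alpha_{-a})/\tau)$ on $B_a$.
Define the matrix $L(G)$ by $L_{aa}:=0$ and
\[
 L_{ab}:=\tau^{-1}\max\left|G_a(i,j,\cdot)-G_a(i',j,\cdot)-G_a(i,j',\cdot)+G_a(i',j',\cdot)\right|,
\]
where the maximum is over $i,i'\in B_a$, $j,j'\in B_b$, and the actions of the remaining players.
We call $G$ \emph{tame} if $L(G)$ has spectral radius less than $1$.
Equivalently, $L\nu\le\kappa_0\nu$ for some $\kappa_0<1$ and some vector $\nu$ with entries at least $1$.

By Eq.~(\ref{eq:velocity}), the Boltzmann responses of player $a$ to $\alpha$ and $\alpha'$ differ in $\ell_1$ by at most $\sum_bL_{ab}\|\alpha_b-\alpha'_b\|_1$.
Hence the response map of a tame game is a contraction, and the game has a unique logit equilibrium $\alpha$.
We define its value by
\[
 \val_a(G):=\max_{i\in B_a}G_a(i,\alpha_{-a}).
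\]
Tameness is an open condition, and $\alpha$ and $\val$ are locally Lipschitz functions of a tame game.

\begin{definition}
\label{def:protocol}
The \emph{protocol} of length $0$ is empty and has value $0$.
A protocol of length $\ell+1$ consists of a product set $B$ of \emph{allowed} profiles and of protocols $Y_\sigma$ $(\sigma\in B)$ of length $\ell$, such that the game $G(\sigma)=r(\sigma)+\val(Y_\sigma)$ is tame.
Its value is $\val(G)$.
\end{definition}

A protocol is thus a tree whose leaves have equal depth.
It is \emph{played} by using the logit equilibrium at every node.
A round with only one allowed profile is called \emph{forced}.
The value of a protocol of length $\ell$ is $O(\ell)$.
Concatenating protocols adds their lengths and their values.

\subsection{Transfers generated by exploration}
Let $Y,Y'$ be protocols of equal length with values $y,y'$.
The \emph{lottery of player $a$} between them is the following protocol, which is two rounds longer.
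In the first round only $\bm d$ and $(c_a,\bm d_{-a})$ are allowed.
In the second round, the one that was not played is forced.
Then $Y$ follows if the first profile was $\bm d$, and $Y'$ follows otherwise.

Only one player has a choice, so $L=0$.
Apart from the constant $r(\bm d)+r(c_a,\bm d_{-a})$, the value of the lottery is
\begin{equation}
 \max\{y_a,y'_a\}\ \text{ for player }a,\qquad py_b+(1-p)y'_b\ \text{ for }b\ne a,
 \label{eq:lottery}
\end{equation}
where $p=1/(1+e^{(y'_a-y_a)/\tau})$.

\begin{lemma}
\label{lem:transfer}
For each player $b$ and each small $\varepsilon>0$, there are two protocols of equal length $O(\log(1/\varepsilon))$ whose values differ by $t\bm e_b$ with $\varepsilon/2<t\le\varepsilon$.
They have $L=0$ at every node.
\end{lemma}

\begin{proof}
Since $\underline r_b<\overline r_b$, there are two forced rounds $Y,Y'$ with $y_b\ne y'_b$.
For $a\ne b$, order the pair so that $y_a\ge y'_a$.
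Replace it by the lottery of player $a$ between $Y$ and $Y$ and the lottery of player $a$ between $Y$ and $Y'$.
By (\ref{eq:lottery}), coordinate $a$ of the difference of values becomes zero, and the other coordinates are multiplied by $1-p>0$.
After this has been done for all $a\ne b$, the difference is a nonzero multiple of $\bm e_b$.
Each further application has $p=1/2$ and halves it.
\end{proof}

Errors in a protocol can grow exponentially under backward induction.
We therefore need transfers whose accuracy beats every exponential rate.

\begin{lemma}
\label{lem:precision}
Let $M,\Lambda>0$.
For every sufficiently large $\ell$, there is $y^\circ\in\mathbb{R}^N$ such that each point of $y^\circ+[-M,M]^N$ lies within $e^{-\Lambda\ell}$, in every coordinate, of the value of a protocol of length $\ell$.
\end{lemma}

\begin{proof}
Fix $b$ and some $a\ne b$.
Take a pair from Lemma \ref{lem:transfer} with difference $s\bm e_a$, and define $\theta>0$ by
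\[
 \frac{1}{1+e^{-s/\tau}}=\frac12+4\theta.
\]
We choose $s$ so small that $\theta<e^{-7N\Lambda}$.

Concatenate one member of this pair with members of many pairs for player $b$.
This gives a family of protocols of a common length $\ell_1$.
Relative to a suitable center, their values vary only in the coordinates $(a,b)$, where they include $\{0,-s\}\times F$.
Here we may take $F=-F$ to be a finite set containing $0$, such that every point of $[-M,M]$ is within $\theta M$ of $F/2$.

Let $\mathcal E_0:=\{0,-s\}\times F$, and let $\mathcal E_{k+1}$ consist of the outcomes (\ref{eq:lottery}) of lotteries of player $a$ between members of $\mathcal E_k$.
Up to a common translation, the members of $\mathcal E_k$ are values of protocols of length $\ell_1+2k$.
Lotteries between equal members show that $\mathcal E_k\subset\mathcal E_{k+1}$.

Suppose that $(0,\pm t)\in\mathcal E_k$ and $f\in F$.
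The lottery between $(0,t)$ and $(-s,0)$ gives $(0,t/2+4\theta t)$.
The lottery between $(0,-t)$ and $(0,0)$ gives $(0,-t/2)$.
The lottery between these two gives $(0,2\theta t)$, and a last lottery with $(0,f)$ gives
\[
 (0,\ \theta t+f/2)\in\mathcal E_{k+3}.
\]
Its negative is obtained in the same way.
Every point of $[-M,M]$ has the form $\theta t+f/2$ with $|t|\le M$ and $f\in F$.
By induction, every point of $\{0\}\times[-M,M]$ is within $M\theta^j$ of a point $(0,t)$ with $(0,\pm t)\in\mathcal E_{3j}$.

Now concatenate these constructions over all $b$.
With length $\ell_2+6Nj$, where $\ell_2$ does not depend on $j$, we obtain accuracy $Me^{-7N\Lambda j}$ in every coordinate.
Padding with forced rounds proves the lemma.
\end{proof}

\subsection{Protocols imitating a given profile}
We call a node of a protocol \emph{$\eta$-faithful} if its depth is at least $m$ and its logit equilibrium satisfies $\max_a\|\alpha_a-\pi_a(h)\|_1\le\eta$, where $h$ consists of the last $m$ rounds.

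\begin{proposition}
\label{prop:protocol}
Suppose that Assumption \ref{ass:slater} and (\ref{eq:criterion}) hold, and let $0<\eta<1$.
There is a protocol $Y$, ending with a forced round $\bm c$, such that:
\begin{enumerate}[(a)]
 \item its value per round $w$ lies in the interior of $U$, and $w>\underline r$;
 \item when it is played, the expected fraction of rounds spent at $\eta$-faithful nodes is at least $1-\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: episodes.}
The interior of $U$ is dense in $U$.
So we can choose a finite list of mixed profiles whose average of $u$ is interior to $U$ and lies strictly between $\underline r$ and $\overline r$.

An \emph{episode} is a fixed finite plan consisting of several runs, followed by repetitions of this list.
Each run plays a prescribed word $h\in\Omega^m$ and then follows $\pi$ for a common large number of rounds.
We let the frequencies of the initial words approximate $\mu$, and let the list occupy a fraction of about $\eta/8$ of the episode.

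Let $g_0$ be the expected average of $u$ over an episode.
It is interior to $U$, because it is a convex combination with positive weight on an interior point.
If the frequencies are accurate enough and the runs are long enough, then $\underline r<g_0<\overline r$, and $\pi$ is followed in a fraction at least $1-\eta/4$ of the rounds.

\emph{Step 2: moves.}
A \emph{move} is a tame game $G$ with value $0$.
Its \emph{increment} is
\[
 I(\sigma):=G(\sigma)-r(\sigma)+g_0.
\]
The \emph{standard move} of a mixed profile $\alpha$ is the game
\begin{equation}
 G_a(\sigma)=\tau\log\frac{\alpha_a(\sigma_a)}{\max_i\alpha_a(i)}
 \label{eq:standard}
\end{equation}
on the support of $\alpha$.
It has $L=0$, its logit equilibrium is $\alpha$, and $\E_\alpha I=g_0-u(\alpha)$.

We claim that for every unit vector $\lambda$ there is a move with $\lambda\cdot I(\sigma)<0$ for all allowed $\sigma$.
For $\lambda=\bm e_a$ or $\lambda=-\bm e_a$, take the standard move of a pure profile that maximizes or minimizes $r_a$, respectively.

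Otherwise $\lambda_a\lambda_b\ne0$ for two players $a\ne b$.
Choose $\alpha$ with $\lambda\cdot u(\alpha)>\lambda\cdot g_0$.
For its standard move, put
\[
 \chi:=\lambda\cdot(I-\E_\alpha I),\qquad \chi_a(\sigma_a):=\E_\alpha[\chi\,|\,\sigma_a].
\]
Subtract $\chi_a/\lambda_b$ from $G_b$, and subtract $(\chi-\chi_a)/\lambda_a$ from $G_a$.
This does not change the expected payoff of any action against $\alpha$.
Only row $a$ of $L$ can become nonzero, so $L$ is nilpotent.
The new game is therefore a move, and $\lambda\cdot I$ is now identically $\lambda\cdot(g_0-u(\alpha))<0$.
This proves the claim.

By compactness, there are finitely many \emph{corrective moves} and an $\varepsilon>0$ such that, for every unit vector $\lambda$, one of them satisfies $\lambda\cdot I\le-\varepsilon$ on all its allowed profiles.

\emph{Step 3: a bounded account.}
Start with the account $y_0=0$, and in each round add the increment of the current move.
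Let $M_0$ be large, and let $|\cdot|$ be the Euclidean norm.
Whenever no episode is in progress, make the following decision.
If $|y|\le M_0$, play a whole episode with standard moves.
Otherwise, play one corrective move for $\lambda=y/|y|$.

A corrective move decreases $|y|^2$ by at least $2\varepsilon M_0-O(1)\ge\varepsilon M_0$.
The displacement at any time within an episode is bounded by a constant $C_0$, and the total displacement of an episode has mean zero.
Hence $|y|\le M:=M_0+C_0$ on every path, and an episode increases the expectation of $|y|^2$ by at most $C_0^2$.

It follows that the expected number of corrective moves among the first $\ell$ decisions, and hence in the first $\ell$ rounds, is at most $\ell C_0^2/(\varepsilon M_0)$.
We fix $M_0$ so that this is at most $\eta\ell/4$.

\emph{Step 4: settlement.}
Stop the process after $\ell$ rounds, and put $\ell':=\lceil\eta'\ell\rceil$ with a small $\eta'\in(0,\eta/4)$.
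By Lemma \ref{lem:precision}, we can attach to each leaf a protocol of length $\ell'$ whose value is within $e^{-\Lambda\ell'}$ of $y^\circ+y_\ell$.

If these values were exact, a node of depth $t$ would have value $y^\circ+y_t+(\ell-t)g_0$, and its game would be the chosen move plus this constant.
This follows by backward induction from the definition of $I$.
Only finitely many different moves occur.
So there is $C\ge1$, independent of $\ell$ and $\Lambda$, such that a sufficiently small error $\delta$ in any of them preserves tameness, and changes the logit equilibrium and the value by at most $C\delta$.

Choose $\Lambda$ with $\Lambda\eta'\ge\log(2C)$.
For large $\ell$, backward induction shows that the tree is a protocol, and that all errors are at most $C^\ell e^{-\Lambda\ell'}\le2^{-\ell}$.
The law of its first $\ell$ rounds differs from that in Step 3 by $O(\ell2^{-\ell})$ in total variation.

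Append a forced round $\bm c$.
The three losses of at most $\eta/4$ each give (b) for large $\ell$.
Since $y^\circ=O(\ell')$, the value per round is $g_0+O(\eta')+o(1)$.
This gives (a) if $\eta'$ is small enough.
\end{proof}

\section{Equilibrium with finite memory}
\label{sec:equilibrium}
We now embed the protocol $Y$ of Proposition \ref{prop:protocol} in the repeated game.
Since $w$ is interior to $U$ and $r(\alpha)\le u(\alpha)$, some feasible payoff vector lies strictly below $w$.
We can therefore fix a finite word $\omega$ of profiles, beginning with $\bm c$, whose average payoff is strictly below $w$.
For each $a$, we also fix a profile $\beta^a=(\beta^a_b)_{b\ne a}$ that attains $\underline r_a$.

The construction depends on a large integer $K$.
In this section, constants may depend on the game, $\tau$, $Y$ and $\omega$, but not on $K$ or $\gamma$.
We write $\poly$ for any quantity bounded by a fixed power of $K$, and $\negl$ for any quantity bounded by $\poly\cdot e^{-\sqrt K}$.

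\subsection{The automaton}
For each player $b$, take a pair of protocols from Lemma \ref{lem:transfer} with $\varepsilon=K^{-6}$ and difference $t_b\bm e_b$, and append a forced round $\bm c$ to both.
Let $y^0,\dots,y^J$ be the points of the grid $\prod_bt_b\mathbb{Z}$ in $[-2K^3,2K^3]^N$.
We call them \emph{labels}.
Concatenating members of the pairs gives protocols $Z^0,\dots,Z^J$ of a common length, such that $\val(Z^k)-y^k$ does not depend on $k$.
Fix an integer $p\ge4$ such that $J$ and this length are $O(K^{p-1})$.

\emph{Body $k$} consists of $J+1-k$ forced rounds $\bm c$, then $Z^k$, and then $K^{p+1}$ copies of $Y$.
Its \emph{pieces} are these forced rounds, the short protocols that make up $Z^k$, and the copies of $Y$.
Every piece has length $O(\log K)$ and ends with $\bm c$.

Consider the protocol that forces the word $\omega^{K^p}\bm c^k\bm d$ and continues with body $k$.
Its length does not depend on $k$, and its value is $y^k$ plus a constant.
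Let $y^*$ be a label nearest to $(K^2,\dots,K^2)$.
The \emph{regular cycle} is this protocol for the label $y^*$, preceded by $K$ forced rounds $\bm d$.
Let $g$ be the value per round of the regular cycle.
By the choice of $\omega$, every coordinate of $w-g$ is positive and of exact order $1/K$.
In particular, $g_a-\underline r_a$ is bounded below by a positive constant.

Each state of the automaton contains counters $z_a\in\{0,\dots,K+1\}$.
The counter $z_a$ is reset to $0$ when player $a$ plays $c_a$.
Otherwise it becomes $\min\{z_a+1,K+1\}$.
A \emph{tick} is a time at which some counter equals $K$.
We put
\[
 \zeta:=\frac1N\sum_{a:\,z_a\le K}z_a .
\]

Besides the counters, a state belongs to one of five modes.
Each state has a product set of allowed profiles, and a player \emph{deviates} by choosing a forbidden action.
\begin{enumerate}[(1)]
 \item \emph{Call with account $y\in\mathbb{R}^N$.}
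 Player $a$ must play $d_a$ if $z_a<K$, and $c_a$ if $z_a>K$.
 If nobody deviates, $g-r(\sigma)$ is added to the account.
 If only player $a$ deviates, the account becomes $(\min\{y_a,0\}-K)\bm e_a$.
 In both cases the call continues.

 \item \emph{Punishment of player $a$ with account $y$.}
 Player $a$ may use every action.
 Each $b\ne a$, called a punisher, may use the support of $\beta^a_b$.
 If nobody deviates, we add
 \[
  g_a-\underline r_a\ \text{ to }y_a,\qquad g_b-r_b(\sigma)+\tau\log\frac{\beta^a_b(\sigma_b)}{\max_i\beta^a_b(i)}\ \text{ to }y_b.
 \]
 As soon as $y_a\ge0$, the punishment turns into a call with the same account.

 \item \emph{Trial with label $y^k$.}
 The players must play the word $\omega^{K^p}$, after which announcement $[k,0]$ follows.
 If only player $a$ deviates, a punishment of $a$ starts with
 \[
  y_a=-3K^2+(g_a-\underline r_a)\zeta,\qquad y_b=K^3\quad(b\ne a),
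 \]
 where $\zeta$ is computed from the updated counters.

 \item \emph{Announcement $[k,i]$, $0\le i\le k\le J$.}
 The players must play $\bm c$ if $i<k$, and $\bm d$ if $i=k$.
 Whether it is allowed or not, $\bm d$ leads to the start of body $i$.
 Likewise, $\bm c$ leads to $[\max\{k,i+1\},i+1]$ if $i<J$.

 \item \emph{Body $k$.}
 The state records $k$, the position of the current piece, and the node in that piece.
 Allowed profiles lead through the body.
 The end of the body leads to the \emph{root} $o$, which is the call with zero counters and account $y^*-K(g-r(\bm d))$.
\end{enumerate}
Every transition not listed above leads to a call with account $0$.
Finally, whenever a transition produces a call or a punishment at a tick, that state is replaced by the start of a trial.
The label of this trial is the one nearest to the account, with a fixed rule for ties.

Let $X$ be the set of states reachable from $o$.
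We write $x\sigma$ for the successor of $x$, and $B_a(x)$ for the allowed actions.
We record four properties, valid for large $K$.
\begin{enumerate}[(i)]
 \item After the first round of a trial, and in announcements and bodies, all counters are $O(\log K)$.
 Hence the automaton is at the start of a trial exactly at the ticks.

 \item A punishment lasts $O(K^2)$ rounds, so the accounts of the punishers remain $K^3+O(K^2)$.
 Every call that is entered from another mode starts with $y\ge0$.

 \item A player who obeys a call for $K+1$ consecutive rounds causes a tick.
 In a call, $y_a$ is reset to $0$ whenever another player deviates, and $\min\{y_a,0\}$ falls by at most $K$ per round.
 Hence the accounts in calls lie in $[-2K^2,\frac32K^3]^N$ and take finitely many values.
 In particular, $X$ is finite.

 \item Allowed play from any state reaches $o$ within $\poly$ rounds and never starts a new punishment.
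 From $o$, it follows the regular cycle.
\end{enumerate}

\begin{lemma}
\label{lem:memory}
There is $n_0$ such that the state reached by reading any word of length $n_0$ does not depend on the initial state in $X$.
\end{lemma}

\begin{proof}
Let two copies of the automaton read the same word.
After $K+1$ rounds, their counters agree forever.

Suppose that a tick occurs after that time.
By (i), both copies start a trial, and they differ at most in their labels.
They then advance together.
Every exit from the trial by a deviation, and every exit from the announcement, leads to a state that does not depend on the label.
So the copies coincide within $\poly$ rounds of the tick.

Suppose instead that no tick occurs for a sufficiently large number $\poly$ of rounds.
No trial starts during this time, so both copies reach the call mode and stay there.
They then agree about who deviates.
By (iii), every player deviates within the next $K+1$ rounds.
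If two players deviate together, both accounts become $0$.
Otherwise, a deviation by some $b$ is followed, after rounds without deviations, by a deviation by some $a\ne b$.
The first of these makes $y_a$ equal in the two copies, and the second makes the whole accounts equal.
\end{proof}

Thus, for $n\ge n_0$, each $h\in\Omega^n$ determines a state $x(h)$, and $x(h\sigma)=x(h)\sigma$.
By (iv), every state arises in this way.
We call a profile a \emph{state profile} if it depends on $h$ only through $x(h)$.
Since the solution of Eq.~(\ref{eq:bellman}) is unique, $\Resp$ maps state profiles to state profiles, and on them it can be computed on $X$.

\subsection{Incentives under allowed play}
We define an idealized state profile $T^0$ and relative values $v:X\to\mathbb{R}^N$.
Let $v(o)$ be the account of $o$.
At the other states we proceed by backward induction along allowed play, which is possible by (iv).
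Put
\[
 G^x(\sigma):=r(\sigma)-g+v(x\sigma).
\]
Let $T^0(x)$ be a logit equilibrium of the restriction of $G^x$ to the allowed profiles; one exists by Brouwer's theorem.
Then define
\begin{equation}
 q_a(x,i):=\E^{T^0}_{x,i}G^x_a(\sigma),\qquad v_a(x):=\max_{i\in B_a(x)}q_a(x,i).
 \label{eq:ideal}
\end{equation}
By the definition of $g$, Eq.~(\ref{eq:ideal}) also holds at $o$, with $T^0(o)=\bm d$.
Once $v$ is known everywhere, $G^x$ and $q$ are defined for forbidden actions as well.
We have $|v|\le\poly$.
At a body state, $G^x$ on the allowed profiles is the game of the corresponding protocol node plus a constant, so $T^0$ plays the protocols.

\begin{lemma}
\label{lem:gap}
For large $K$, the following statements hold.
\begin{enumerate}[(a)]
 \item At a state $x$ in a punishment of $a$, and on allowed profiles, $\spn G^x_a=O(1)$.
 For $b\ne a$, $G^x_b$ differs by at most $K^{-6}$ from a function of $\sigma_b$ alone.
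 \item There is a constant $\varepsilon_0>0$ such that $q_a(x,i)\le v_a(x)-\varepsilon_0K$ for every state $x$, player $a$ and forbidden action $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the start of a trial, $v$ equals the label plus a constant.
The regular cycle shows that this constant is zero.
The rule for updating the account then gives $|v_b-y_b|\le K^{-6}$ for all $b$ in every call.

In a punishment of $a$, the same bound for $b\ne a$ follows by backward induction.
Indeed, if it holds at the allowed successors of $x$, then $G^x_b$ is within $K^{-6}$ of $y_b$ plus the function (\ref{eq:standard}) for $\beta^a_b$.
This gives the bound at $x$, and also $T^0_b(x)=\beta^a_b+O(K^{-6})$.
The best one-round payoff of player $a$ is thus $\underline r_a+O(K^{-6})$.
Summing over $O(K^2)$ rounds gives $v_a=y_a+O(K^{-4})$.
This proves (a).

For (b), we go through the modes.
In a call, a deviation lowers the account of the deviator by at least $K$.
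In a punishment, a deviation lowers the account of the deviating punisher from $K^3+O(K^2)$ to $0$.

Each remaining complete copy of $Y$ contributes a positive amount of exact order $1/K$ to $v_a$.
Hence $v_a\ge v_a(o)-O(1)$ inside the copies of $Y$.
In announcements and in the earlier parts of a body, the copies contribute an amount of exact order $K^p$, while the other remaining rounds contribute $O(K^{p-1})$.
In both cases $v_a\ge K^2/2$.
A unilateral deviation at these states leads to account $0$.
Here we use that $\bm c$ and $\bm d$ differ in at least two coordinates.

It remains to consider a trial.
Let $\zeta_0\ge K/N$ be the value of $\zeta$ at its start.
Since $\zeta$ rises by at most $1$ per round, the inequality $y_a\ge-3K^2+(g_a-\underline r_a)\zeta$ holds throughout a punishment of $a$.
It also holds in calls and in punishments of other players, because there $y_a\ge-2K^2$ and $\zeta\le K$.
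Each complete repetition of $\omega$ increases $v$.
So throughout the trial,
\[
 v_a\ge-3K^2+(g_a-\underline r_a)\zeta_0-O(1).
\]
After a deviation in the first round, the counter that caused the tick is $0$ or $K+1$, so that $\zeta\le\zeta_0-K/N+1$.
After a later deviation, $\zeta=O(1)\le\zeta_0-K/N+O(1)$.
In either case, a deviation costs player $a$ at least $(g_a-\underline r_a)K/N-O(1)$.
\end{proof}

\subsection{The exact equilibrium}
For state profiles, put $\|T-T'\|:=\max_{x,a}\|T_a(x)-T'_a(x)\|_1$.

\begin{proposition}
\label{prop:fixed}
Let $K$ be large, and let $1-e^{-K}\le\gamma<1$.
There is a state profile $T^*$ with $\Resp(T^*)=T^*$ and $\|T^*-T^0\|<e^{-\sqrt K}$.
Moreover, there are $\kappa<1$ and norms $|\cdot|_{x,a}$ on differences of mixed actions with the following property.
On state profiles near $T^*$, and in the norm
\[
 \|T-T'\|_*:=\max_{x,a}|T_a(x)-T'_a(x)|_{x,a},
\]
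the map $\Resp$ is $\kappa$-Lipschitz.
So is the map obtained from $\Resp$ by freezing $V$ at its equilibrium value on the right-hand side of the first equation in (\ref{eq:bellman}).
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of state profiles with $\|T-T^0\|\le e^{-\sqrt K}$.

\emph{Step 1: a linear estimate.}
Fix a player $a$ and $T\in\mathcal N$.
Suppose that functions $\xi$, $\phi$, $W$ satisfy
\begin{equation}
 \xi(x,i)=\phi(x,i)+\gamma\E^T_{x,i}W(x\sigma),
 \label{eq:linear}
\end{equation}
and that each $W(x)$ is a convex combination of the numbers $\xi(x,i)$, $i\in B_a(x)$.

Let $(x_t)$ be the Markov chain in which player $a$ uses the weights of these combinations and the others use $T^0$.
This chain uses only allowed profiles.
We have $W(x)=\psi(x)+\gamma\E_xW(x_1)$, where
\[
 |\psi(x)|\le\max_{i\in B_a(x)}|\phi(x,i)|+\negl\cdot\spn W.
\]
If $t_o\le\poly$ is the hitting time of $o$, then
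\begin{equation}
 W(x)-W(o)=\E_x\sum_{t<t_o}\gamma^t\left[\psi(x_t)-(1-\gamma)W(o)\right].
 \label{eq:renewal}
\end{equation}
Here $(1-\gamma)W(o)$ is an average of $\psi$ over states of the regular cycle.
Therefore $\spn W\le\poly\cdot\|\phi\|_\infty+\negl\cdot\spn W$.
For large $K$, we conclude that
\begin{equation}
 \spn W\le\poly\cdot\|\phi\|_\infty,\qquad |\psi(x)|\le\max_{i\in B_a(x)}|\phi(x,i)|+\negl\cdot\|\phi\|_\infty .
 \label{eq:span}
\end{equation}

\emph{Step 2: action values on $\mathcal N$.}
Let $(Q_a,V_a)$ solve Eq.~(\ref{eq:bellman}) against $T\in\mathcal N$, with the maximum restricted to allowed actions.
Put
\[
 \xi:=Q_a-q_a-\frac{g_a}{1-\gamma},\qquad W:=V_a-v_a-\frac{g_a}{1-\gamma}.
\]
A difference of two maxima lies between the smallest and the largest difference of their terms.
So Step 1 applies, with
\[
 \phi(x,i)=\bigl(\E^T_{x,i}-\E^{T^0}_{x,i}\bigr)\left[r_a(\sigma)+\gamma v_a(x\sigma)\right]-(1-\gamma)\E^{T^0}_{x,i}v_a(x\sigma).
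\]
Up to additive constants, $Q_a$ and $V_a$ therefore agree with $q_a$ and $v_a$ within $\poly\cdot(\|T-T^0\|+e^{-K})$.

By Lemma \ref{lem:gap}(b), forbidden actions are worse by at least $\varepsilon_0K/2$.
Hence $(Q_a,V_a)$ solves the unrestricted equation (\ref{eq:bellman}), and $\Resp(T)$ gives probability $\negl$ to forbidden actions.
Taking $T=T^0$, we also find a constant $\varepsilon_1>0$ with
\begin{equation}
 \|\Resp(T^0)-T^0\|\le e^{-\varepsilon_1K}.
 \label{eq:defect}
\end{equation}

\emph{Step 3: comparison of two profiles.}
Let $T,T'\in\mathcal N$ and $\delta:=\|T-T'\|$.
The \emph{height} of a body state is the number of rounds left in its piece, counting the current one.
It is at most $j_0=O(\log K)$.
At each body state $x$, choose weights $\nu_a(x)\ge1$ with $L\nu(x)\le\kappa_0\nu(x)$.
Because $Y$ is fixed and $L=0$ in the other pieces, the weights can be taken bounded, and $\kappa_0<1$ can be taken independent of $K$.

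We measure $T-T'$ by the following seminorms:
\begin{itemize}
 \item $f$ is the largest difference between the probabilities of a forbidden action;
 \item $\delta_j$ is the maximum of $\|T_a(x)-T'_a(x)\|_1/\nu_a(x)$ over players $a$ and body states $x$ of height $j$;
 \item $s:=\max\{s_1,K^{-3}s_2\}$, where $s_1$ and $s_2$ are the largest $\ell_1$ differences at punishment states for the punishers and for the punished player, respectively.
\end{itemize}
A superscript $+$ denotes the same seminorms of $\Resp(T)-\Resp(T')$.
We will show that
\begin{eqnarray}
 f^+&\le&\negl\cdot\delta, \label{eq:f}\\
 \delta_j^+&\le&\kappa_0\delta_j+\poly\cdot\bigl(f+\max_{j'<j}\delta_{j'}\bigr)+\negl\cdot\delta, \label{eq:d}\\
 s^+&\le&O(1/K)\,s+\poly\cdot\bigl(f+\max_j\delta_j\bigr)+\negl\cdot\delta, \label{eq:s}
\end{eqnarray}
where an empty maximum is zero.

Fix $a$, and use primes for the values against $T'$.
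Step 1 applies to $\xi=Q_a-Q'_a$ and $W=V_a-V'_a$, with
\[
 \phi(x,i)=\bigl(\E^T_{x,i}-\E^{T'}_{x,i}\bigr)\left[r_a(\sigma)+\gamma V'_a(x\sigma)\right].
\]
By Step 2, the expression in square brackets equals $G^x_a(\sigma)$ plus a constant, up to an error $\negl$.
In particular,
\begin{equation}
 |\phi(x,i)|\le\poly\cdot\max_{b\ne a}\|T_b(x)-T'_b(x)\|_1 .
 \label{eq:crude}
\end{equation}
So $\spn W$ and $\spn\xi$ are at most $\poly\cdot\delta$.

Forbidden actions have probability $\negl$ along the whole segment from $Q'_a$ to $Q_a$.
Integrating Eq.~(\ref{eq:velocity}) along this segment gives (\ref{eq:f}).
Together with Eq.~(\ref{eq:linear}), it also gives
\begin{equation}
 \tau\|\Resp_a(T)(x)-\Resp_a(T')(x)\|_1\le\spn_i\phi(x,i)+\spn_\sigma W(x\sigma)+\negl\cdot\delta,
 \label{eq:local}
\end{equation}
where $i$ and $\sigma$ range over allowed actions and allowed profiles only.

We need one more elementary bound.
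Let $\chi$ be a function of $\sigma_{-a}$ with $\spn\chi\le\poly$.
Let $\chi_b$ be its largest change between two allowed profiles that differ only in coordinate $b$.
Replacing $T_b$ by $T'_b$ for one player at a time, we obtain
\begin{equation}
 \bigl|\bigl(\E^T_{x,i}-\E^{T'}_{x,i}\bigr)\chi\bigr|\le\sum_{b\ne a}\chi_b\|T_b(x)-T'_b(x)\|_1+\poly\cdot f+\negl\cdot\delta.
 \label{eq:product}
\end{equation}
The second term accounts for forbidden actions of the player being replaced, and the third for forbidden actions of the others.

Let $x$ be a body state of height $j$.
We apply (\ref{eq:product}) to the difference between the payoffs of two allowed actions of $a$, and get
\[
 \spn_i\phi(x,i)\le\tau\kappa_0\nu_a(x)\delta_j+\poly\cdot f+\negl\cdot\delta.
\]
From all allowed successors of $x$, allowed play reaches one and the same state after exactly $j-1$ rounds.
The contribution of that state cancels in $\spn_\sigma W(x\sigma)$.
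This span is therefore at most $2j$ times the maximum of $|\psi|$ over body states of smaller height.
Now (\ref{eq:d}) follows from (\ref{eq:span}), (\ref{eq:crude}) and (\ref{eq:local}).

Finally, let $x$ be a punishment state.
Write $\mathrm{rest}$ for any quantity bounded by $\poly\cdot(f+\max_j\delta_j)+\negl\cdot\delta$.
Outside punishments, $|\psi|\le\mathrm{rest}$ by (\ref{eq:span}) and (\ref{eq:crude}).
Within the current punishment, Lemma \ref{lem:gap}(a) and (\ref{eq:product}) bound $|\phi|$ on allowed actions by
\[
 \begin{cases}
 O(K^{-6})\max\{s_1,s_2\}+\mathrm{rest}\le O(K^{-3})\,s+\mathrm{rest}&\text{if $a$ is a punisher,}\\
 O(1)\,s_1+\mathrm{rest}\le O(1)\,s+\mathrm{rest}&\text{if $a$ is punished.}
 \end{cases}
\]
The punishment lasts $O(K^2)$ rounds, and allowed play starts no other punishment.
Equations (\ref{eq:renewal}) and (\ref{eq:local}) thus give
\[
 s_1^+\le O(1/K)\,s+\mathrm{rest},\qquad s_2^+\le O(K^2)\,s+\mathrm{rest}.
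\]
This proves (\ref{eq:s}).

\emph{Step 4: contraction.}
Let $\Theta$ be a power of $K$ that exceeds $K$ times each factor $\poly$ in (\ref{eq:d}) and (\ref{eq:s}).
Define
\[
 \|T-T'\|_*:=\max\Bigl\{f,\ \max_j\Theta^{-j}\delta_j,\ \Theta^{-j_0-1}s\Bigr\}.
\]
This norm has the form stated in the proposition.
Since $j_0=O(\log K)$, it satisfies
\[
 \|\cdot\|_*\le\|\cdot\|\le e^{O(\log^2K)}\|\cdot\|_*.
\]
The terms $\negl\cdot\delta$ are therefore $o(1)\|T-T'\|_*$.
By (\ref{eq:f})--(\ref{eq:s}), the map $\Resp$ is $\kappa$-Lipschitz on $\mathcal N$ with $\kappa=(1+\kappa_0)/2$ when $K$ is large.

The state profiles with $\|T-T^0\|_*\le e^{-K^{2/3}}$ satisfy $\|T-T^0\|<e^{-\sqrt K}$.
By (\ref{eq:defect}), $\Resp$ maps this closed set into itself.
Banach's fixed point theorem gives $T^*$.
When $V$ is frozen, the estimates of Step 3 hold with $W=0$, which proves the last statement.
\end{proof}

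\section{Stability in longer memory}
\label{sec:longer}
Proposition \ref{prop:fixed} treats only perturbations that respect the automaton.
A learner can also distinguish histories that lead to the same state.
To handle this, we use a quantitative form of the observation in Ref.~\cite{Ued} that the oldest round enters Eq.~(\ref{eq:bellman}) only through the opponents' current actions.

\begin{proposition}
\label{prop:longer}
The equilibrium $T^*$ of Proposition \ref{prop:fixed} is attracting among all memory-$n$ profiles, for every $n\ge n_0$.
\end{proposition}

\begin{proof}
In this proof, the constants $C$ may depend on $K$, $\gamma$ and $n$.
Write $h\sim_kh'$ if $x(h)=x(h')$ and the last $k$ rounds of $h$ and $h'$ agree.
Then $\sim_n$ is equality, and $h\sim_kh'$ implies $h\sigma\sim_{k+1}h'\sigma$ for $k<n$.
Define
\begin{eqnarray*}
 \Delta_k(T)&:=&\max_a\max_{h\sim_kh'}|T_a(h)-T_a(h')|_{x(h),a},\\
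 \Delta_k(V)&:=&\max_a\max_{h\sim_kh'}|V_a(h)-V_a(h')|.
\end{eqnarray*}
Equation (\ref{eq:bellman}) gives $\Delta_k(V)\le C\Delta_k(T)+\Delta_{k+1}(V)$, and $\Delta_n(V)=0$.

The response at $h$ is a smooth function of $T(h)$ and of the values $V(h\sigma)$.
By the last statement of Proposition \ref{prop:fixed}, its derivative with respect to $T(h)$ has norm at most $\kappa$ at the equilibrium.
Choose $\kappa'\in(\kappa,1)$.
For $T$ near $T^*$, it follows that
\begin{equation}
 \Delta_k(\Resp(T))\le\kappa'\Delta_k(T)+C\sum_{j>k}\Delta_j(T).
 \label{eq:transversal}
\end{equation}

Choose one history for each state, and let $\Pi T$ be the state profile that agrees with $T$ at these histories.
Then $T-\Pi T$ has size at most $C\Delta_0(T)$.
Since $\Resp$ is Lipschitz continuous and preserves state profiles,
\begin{equation}
 \|\Pi\Resp(T)-T^*\|_*\le\kappa\|\Pi T-T^*\|_*+C\Delta_0(T).
 \label{eq:tangential}
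\end{equation}

The expression
\[
 \max\Bigl\{\|\Pi T-T^*\|_*,\ \max_{0\le k<n}\Gamma^{k+1}\Delta_k(T)\Bigr\}
\]
is a maximum, over the players $a$, of norms of $T_a-T^*_a$.
For large $\Gamma$, (\ref{eq:transversal}) and (\ref{eq:tangential}) show that $\Resp$ multiplies it by at most $(1+\kappa')/2<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Necessity is Proposition \ref{prop:necessary}.
For sufficiency, take $Y$ from Proposition \ref{prop:protocol}, choose $K$ large, and take $n_0\ge m$ from Lemma \ref{lem:memory}.
Propositions \ref{prop:fixed} and \ref{prop:longer} give an attracting equilibrium $T^*$ for all $n\ge n_0$ and all $\gamma\in[1-e^{-K},1)$.

Let $F$ be the set of states at $\eta$-faithful nodes of copies of $Y$.
The profile $T^0$ repeats the regular cycle, so its stationary probability of $F$ is some $\bar\mu\ge1-\eta-O(1/K)$.
Put
\[
 W(x):=\E_x\sum_{t<t_o}\left(\mathbf 1_F(x_t)-\bar\mu\right),
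\]
where the chain follows $T^0$.
Then $|W|\le\poly$, and $W(x)=\mathbf 1_F(x)-\bar\mu+\E_xW(x_1)$ at every state, including $o$.
Averaging this identity over the stationary distribution of $T^*$, we find that $F$ has probability at least $\bar\mu-\negl$ under $T^*$.

A state in $F$ determines the last $m$ rounds, and there $T^*$ is within $\eta+\negl$ of $\pi$.
Hence $\dist(T^*,\pi)\le3\eta+O(1/K)$.
Since $\eta$ is arbitrary, $\pi$ is learnable.
\end{proof}

\section{Examples in the prisoners' dilemma game}
\label{sec:example}
In this section, $R,S,T,P$ denote the usual payoffs of the prisoners' dilemma game, with $T>R>P>S$.
Then $\underline r_a=P$ and $\overline r_a=T$, and Assumption \ref{ass:slater} holds with $w=(R,R)$.
For cooperation probability $p\in(0,1)$,
\[
 \rho=\min\{p,1-p\}\left|\log\frac{p}{1-p}\right|.
\]

\begin{corollary}
\label{cor:pd}
Call a finite-memory profile \emph{individually rational} if both mean payoffs are at least $P$ under some stationary distribution of the profile.
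\begin{enumerate}[(a)]
 \item At every temperature, a deterministic profile is learnable iff it is individually rational.
 In particular, sufficiently patient players with sufficiently long memory have attracting equilibria whose frequency of mutual cooperation is arbitrarily close to $1$.
 \item For each profile $\pi$ there is $\tau_0>0$ such that, for all $\tau<\tau_0$, $\pi$ is learnable iff it is individually rational.
\end{enumerate}
\end{corollary}

\begin{proof}
For a deterministic profile we have $u=r$, which gives (a).
If both mean payoffs are at least $P$, then neither equals $T$, because the other would then equal $S$.
Since $\rho$ is bounded and nonnegative, (\ref{eq:criterion}) holds for small $\tau$.
If $\pi$ is not individually rational, compactness of the set of its stationary distributions shows that (\ref{eq:criterion}) fails for small $\tau$.
\end{proof}

In the following two examples, we take $(R,S,T,P)=(3,0,5,1)$.

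\subsection{Noisy Tit-for-Tat}
Tit-for-Tat is not one of the deterministic equilibria found in Ref.~\cite{UsuUed}.
Suppose that each player copies the opponent's last action with probability $0.95$.
The stationary distribution is uniform, and the mean of $u_a$ is $9/4+(\tau/20)\log19$.
This profile is therefore learnable exactly when
\[
 \tau\le\frac{55}{\log19}\approx18.7 .
\]

\subsection{Exploitation by a defector}
Suppose that player $2$ always defects, while player $1$ cooperates with probability $0.9$.
Then $u_2=4.6$ and $u_1=0.1+0.1\,\tau\log9$.
This profile is learnable exactly when
\[
 4.1\approx\frac{9}{\log9}\le\tau\le\frac{49}{\log9}\approx22.3 .
\]
In the corresponding equilibria, player $1$ earns about $0.1$ per round.
This is below the minmax payoff $1$, and even below the payoff $0.5$ that uniformly random play guarantees.

The account in Section \ref{sec:protocol} explains how this happens.
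Cooperation builds up a credit that would eventually be paid, and Eq.~(\ref{eq:bellman}) evaluates the future as if player $1$ never explored again.
Each exploratory defection destroys part of the credit, so payment is rarely due.

\section{Equilibria in short memory}
\label{sec:short}
Corollary \ref{cor:pd}(a) holds at every temperature.
We finally show that, for two players, patience alone cannot achieve this.
The last step of the proof is the elimination of the oldest round, as in Refs.~\cite{Ued,BMM13}.

\begin{theorem}
\label{th:short}
Let $N=2$, $k:=\max_a|A_a|$ and $\Delta:=\max_a\spn r_a$.
If
\[
 \tau>2\Delta\,(15k^2)^n,
\]
then for every $\gamma\in[0,1)$ the only memory-$n$ equilibrium plays the logit equilibrium of the stage game after every history.
\end{theorem}

\begin{proof}
Consider an equilibrium, and put $W_a:=V_a-\min V_a+\Delta\ge\Delta$.
We first show that $W_a\le(15k^2)^n\Delta$.
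For $\gamma<1/2$ this is clear, because then $W_a\le3\Delta$.

Let $\gamma\ge1/2$.
Since $(1-\gamma)\min V_a\le\overline r_a$, Eq.~(\ref{eq:bellman}) gives
\[
 V_a(h)\ge Q_a(h,i)\ge\min V_a-\Delta+\gamma\E^T_{h,i}\left[W_a(h\sigma)-\Delta\right]
\]
for all $h$ and $i$.
Hence $\spn Q_a(h,\cdot)\le W_a(h)$.
Moreover, if the opponent plays $\sigma_{-a}$ with probability at least $p$ at $h$, then
\begin{equation}
 W_a(h\sigma)\le(1+2/p)W_a(h)\qquad\text{for every }\sigma_a.
 \label{eq:growth}
\end{equation}

Let $h^1$ and $h^2$ minimize $W_1$ and $W_2$, respectively.
Extend both histories by the same profile, which consists of the most likely action of player $1$ at $h^2$ and the most likely action of player $2$ at $h^1$.
Repeat this $n$ times.
The two histories then coincide.
By (\ref{eq:growth}), the common history satisfies $W_a\le(1+2k)^n\Delta$ for both players.

Wherever $W_1,W_2\le\tau$, every action has probability at least $1/(ek)$.
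Every history can be reached from the common one in $n$ rounds.
Applying (\ref{eq:growth}) inductively along such a path gives
\[
 W_a\le(1+2k)^n(1+2ek)^n\Delta\le(15k^2)^n\Delta<\tau/2
\]
everywhere.

The game $G^h(\sigma)=r(\sigma)+\gamma V(h\sigma)$ therefore has $L_{12},L_{21}<1$, so it is tame.
Its unique logit equilibrium is $T(h)$, and its value is $V(h)$.
If $V$ depends only on the last $j\ge1$ rounds, then $G^h$ depends only on the last $j-1$ rounds, and so do $T$ and $V$.
By induction, $V$ is constant and $T$ is the logit equilibrium of the stage game.
Conversely, this profile is clearly an equilibrium.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have determined which finite-memory strategies can be reproduced, in the long run, by attracting equilibria of mutual reinforcement learning with Boltzmann exploration.
Under Assumption \ref{ass:slater}, and for patient players with long memory, the answer consists of two inequalities for each player (Theorem \ref{th:main}).
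The same inequalities constrain all equilibria, whether stable or not (Proposition \ref{prop:necessary}).
In this regime, local stability therefore excludes no finite-memory behavior that equilibrium itself permits.
For two players with fixed memory, in contrast, a high temperature removes every history-dependent equilibrium, however patient the players are (Theorem \ref{th:short}).

Several questions remain.
We have not tried to economize on memory, and we do not know whether the logarithmic bound of Theorem \ref{th:short} is attained.
Our results do not say which equilibria are reached from typical initial strategies.
It would also be interesting to know whether the same criterion holds when all players update their action values online on a single time scale.

\end{document}
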